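# Path-Based Clustering to Arbitrary Precision: Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-based clustering partitions $n$ objects into $K$ groups by minimizing the pairwise clustering cost of their minimax path distances. Fischer, Roth and Buhmann obtained a polynomial time approximation scheme for fixed $K$ by reducing this problem to $K$-means. Even with the best current $K$-means algorithms, that route takes time exponential in $1/\varepsilon$ for relative error $\varepsilon$. We work with the tree behind the distances instead and prove three results: (i) an exact optimum can be found in time $\mathcal O(Kn^{3K-3})$; (ii) a $(1+\varepsilon)$-approximation can be found deterministically in time $\mathcal O(n^2)+(K/\varepsilon)^{\mathcal O(K)}$, which is a *fully* polynomial scheme for fixed $K$; (iii) the problem is W[1]-hard in $K$, even for points on a line and for $\varepsilon=n^{-3}$. More precisely, a scheme with running time $f(K)(n/\varepsilon)^{o(K)}$ would detect $k$-cliques in $p$-vertex graphs in time $g(k)p^{o(k)}$. Unless such a clique algorithm exists, the exponents of $n$ in (i) and of $1/\varepsilon$ in (ii) are optimal up to constant factors.

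## 1 Introduction

Path-based distances [9] regard two objects as similar when a chain of short steps leads from one to the other. They allow a compactness criterion to recover clusters of irregular shape. Fischer, Roth and Buhmann [10] showed that these distances are squared Euclidean distances in $\mathbb R^{n-1}$. Pairwise clustering thereby becomes an instance of $K$-means, and the algorithm of Ostrovsky and Rabani [16] yields their main theorem: a polynomial time approximation scheme (PTAS) for fixed $K$.

Later work on $K$-means gives faster schemes by the same route. The randomized algorithm of Feldman, Monemizadeh and Sohler [8] depends on the parameters through a term $2^{\tilde{\mathcal O}(K/\varepsilon)}$, and there is conditional evidence that this is nearly optimal for general vectors [3]. Exact $K$-means is $\mathcal{NP}$-hard already for $K=2$ [1], and the enumeration of Voronoi partitions [12] is exponential in the dimension. The embedding alone therefore provides neither an exact algorithm nor a polynomial dependence on $1/\varepsilon$. Fast exact algorithms for path-based distances are known when each cluster is represented by one of the objects [7, 14], but that is a different cost function. On the side of lower bounds, $K$-means is W[1]-hard in $K$ in every fixed dimension at least three [2]. This does not settle the path-based problem, whose squared distances must form an ultra-metric.

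In this paper we determine how the price of precision grows with $K$. We replace the PTAS by an exact algorithm with running time $\mathcal O(Kn^{3K-3})$ (theorem 1). We then give a deterministic scheme with running time $\mathcal O(n^2)+(K/\varepsilon)^{\mathcal O(K)}$ (theorem 2). It reduces the dependence on $1/\varepsilon$ from exponential to polynomial, and its dependence on $n$ is that of reading the input. Finally, we reduce $k$-Clique to the problem with only $K=4k+1$ clusters (theorem 3). Thus an exponent sublinear in $K$, in either algorithm, would give an exponent sublinear in $k$ for Clique.

The algorithms build on established tools. Dynamic programming has been applied to partition problems in tree metrics by Karpinski, Lingas and Sledneu [13], and to center-based costs in ultra-metrics by Mendel and Naor [15]. We also use heavy paths [17] and the thinning of state lists that goes back to Ibarra and Kim [11]. The lower bound, which is the most involved part, passes through the maximization of a convex quadratic function of low rank. That problem, a form of norm maximization over zonotopes, was recently proved W[1]-hard [4, 5]. We need a version with very special generators, which we prove directly, and we show how an ultra-metric can simulate it.

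## 2 The Clustering Problem

We adopt the model of [10]. Let $D'=(d'_{ij})$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal. The *effective dissimilarity* $d_{ij}$ is the minimum, over all paths from $i$ to $j$, of the largest entry of $D'$ along the path. A labeling $c\in\{1,\dots,K\}^n$ with cluster sizes $n_\nu\ge1$ has the cost

$$H^{\rm PC}(c;D)=\sum_{\nu=1}^K\frac1{n_\nu}\sum_{i,j:\,c_i=c_j=\nu}d_{ij}. \tag{1}$$

We write OPT for its minimum. Allowing empty clusters would not change OPT, since splitting a cluster never increases a $K$-means cost.

**INPUT:** The matrix $D'$, an integer $2\le K<n$, and a precision $0\le\varepsilon\le1$.

**QUESTION:** Find a labeling of cost at most $(1+\varepsilon)\,\mathrm{OPT}$.

Running times count arithmetic operations and comparisons. On rational inputs all numbers that occur have polynomial length.

## 3 The Connectivity Tree

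Both algorithms operate on the single linkage dendrogram. The first lemma is classical; compare [10, lemma 3].

**Lemma 1.** *In time $\mathcal O(n^2)$ one can compute a rooted binary tree $T$ whose leaves are the objects, together with heights $h(v)$, such that $d_{ij}$ is the height of the lowest common ancestor of $i$ and $j$. The heights vanish at the leaves and do not decrease towards the root.*

*Proof.* Compute a minimum spanning tree by Prim's algorithm and process its edges by increasing weight. Each edge merges two components and creates a node whose height is its weight. For every $t$, the tree edges of weight at most $t$ have the same components as all edges of weight at most $t$. Hence $i$ and $j$ are merged at height $d_{ij}$. $\square$

**Lemma 2.** *Let $\tau$ be the $K$-th largest of the $n-1$ merging heights. Then $2\tau/n\le\mathrm{OPT}\le n\tau$.*

*Proof.* Undoing the last $K-1$ merges leaves $K$ clusters of diameter at most $\tau$, which cost at most $n\tau$. Undoing one more merge exhibits $K+1$ objects at mutual distance at least $\tau$. Every labeling puts two of them in one cluster and pays at least $2\tau/n$. $\square$

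The tree may have depth $n-1$, which is too much for an algorithm that rounds at every level. We therefore rearrange the evaluation of (1).

At each inner node, call a child with the larger number of leaves *heavy* and the other one *light*, breaking ties arbitrarily. This splits $T$ into heavy paths. Consider one of them, $v_0,\dots,v_r$, listed upwards from its leaf $v_0$. Let $P_0=\{v_0\}$, and for $j\ge1$ let $P_j$ be the set of objects below the light child of $v_j$. For $i<j$, all distances between $P_i$ and $P_j$ equal $h(v_j)$.

**Definition 1.** A *block* is a run of consecutive sets $P_j$ on one heavy path. The *signature* of a labeling of a block is the triple $(m,b,W)$ of vectors in $\mathbb R^K$ with the following entries:

- $m_\nu$ is the number of objects of the block with label $\nu$;
- $b_\nu$ is the same count with the objects of $P_j$ weighted by $h(v_j)$;
- $W_\nu$ is the sum of the distances over all ordered pairs of these objects.

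**Lemma 3.** *The signature of the full object set can be evaluated by an expression tree with $\mathcal O(n)$ nodes and depth at most $\Delta=(\lceil\log_2n\rceil+1)^2$. The expression does not depend on the labeling, and each object occurs at exactly one of its leaves. With componentwise products, its operations are*

$$(m,b,W),(m',b',W')\mapsto(m+m',\;b+b',\;W+W'+2mb'), \tag{2}$$

$$(m,b,W)\mapsto(m,\;h(v)\,m,\;W). \tag{3}$$

*Proof.* A block $P_0$ with label $\nu$ has the signature $(e_\nu,0,0)$, where $e_\nu$ is a unit vector. Rule (2) joins a block with the block immediately above it. For $j\ge1$, the set $P_j$ is also the complete block of the heavy path that ends in the light child of $v_j$. Rule (3) with $v=v_j$ converts its signature on that path into its signature on the path of $v_j$.

Assemble every heavy path by a balanced binary tree of joins. On the way from an object to the root, every light edge at least doubles the number of leaves, so at most $\log_2n+1$ heavy paths are visited. Each contributes at most $\lceil\log_2 n\rceil$ joins and one conversion. In total there are $n-1$ joins and $n-1$ conversions. $\square$

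## 4 Exact and Approximation Results

**An exact algorithm.** Once the denominators in (1) are fixed, a subtree interacts with the remaining objects only through its label counts.

**Theorem 1.** *Path-based clustering can be solved exactly in time $\mathcal O(Kn^{3K-3})$.*

*Proof.* Enumerate the at most $n^{K-1}$ vectors $(n_1,\dots,n_K)$ of positive integers with sum $n$, and fix one of them. For a node $v$ of $T$, let $A_v(m)$ be the minimum of $\sum_\nu W_\nu/n_\nu$ over the labelings of the objects below $v$ with count vector $m$. At a leaf, $A_v(e_\nu)=0$. If $v$ has children $v'$ and $v''$, all distances between their leaf sets equal $h(v)$, so

$$A_v(m)=\min_{m'+m''=m}\Big\{A_{v'}(m')+A_{v''}(m'')+2h(v)\sum_\nu\frac{m'_\nu m''_\nu}{n_\nu}\Big\}.$$

The root entry for $m=(n_1,\dots,n_K)$ is the least cost with these cluster sizes. We take the best size vector and recover a labeling by backtracking.

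If the children have $l'$ and $l''$ leaves, the recursion inspects at most $((l'+1)(l''+1))^{K-1}\le4l'l''n^{2K-4}$ pairs, each in time $\mathcal O(K)$. The products $l'l''$ sum to $\binom n2$ over all inner nodes. One size vector therefore takes time $\mathcal O(Kn^{2K-2})$. $\square$

**A fully polynomial scheme.** Rules (2) and (3) involve no subtraction, so relative errors propagate through them in a controlled way.

**Theorem 2.** *For $0<\varepsilon\le1$, a labeling of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $\mathcal O(n^2)+(K/\varepsilon)^{\mathcal O(K)}$. The hidden constants are absolute.*

*Proof.* (i) *Rounding the heights.* Compute $T$ and $\tau$. If $\tau=0$, the proof of lemma 2 gives a labeling of cost zero. Otherwise put $\eta=\varepsilon\tau/(2n^2)$ and replace every height $h$ by

$$\tilde h=\lceil\min(h,2n^2\tau)/\eta\rceil .$$

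Let $\tilde D$ be the resulting distance matrix. By lemma 2, an optimal labeling $c^*$ for $D$ satisfies

$$\eta H^{\rm PC}(c^*;\tilde D)\le\mathrm{OPT}+n\eta\le(1+\varepsilon/4)\mathrm{OPT}.$$

Any $(1+\varepsilon/2)$-approximation $c$ for $\tilde D$ thus has $\eta H^{\rm PC}(c;\tilde D)\le(1+\varepsilon)\mathrm{OPT}\le2n\tau$. No cluster of $c$ contains a pair with $d_{ij}\ge2n^2\tau$, because that pair alone would contribute at least $4n\tau$. Hence $H^{\rm PC}(c;D)\le\eta H^{\rm PC}(c;\tilde D)$, and it suffices to find such a $c$. For the rounded heights, all signature entries are integers between $0$ and $5n^6/\varepsilon$.

(ii) *Thinning the signatures.* Put $\delta=\varepsilon/(12\Delta)$. Divide the range of an entry into the cells $\{0\}$ and $[(1+\delta)^i,(1+\delta)^{i+1})$ for $i\ge0$. The number of cells is $J=\mathcal O(\varepsilon^{-1}\log^2n\,\log(n/\varepsilon))$.

Process the expression of lemma 3 bottom-up. At each node we store a list of labelings, represented by pointers, with their exact signatures. A leaf stores all $K$ labelings. An inner node applies its rule to all combinations of entries from the lists of its children. It keeps one result for each combination of $3K$ cells that occurs.

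Consider a node at height $t$ in the expression. We claim that for every labeling of its block, some stored labeling agrees with it within a factor $(1+\delta)^{t}$ in every entry of $m$ and $b$, and within a factor $(1+\delta)^{2t}$ in every entry of $W$. These bounds are two-sided, so zero entries are preserved.

The claim is clear at the leaves. At an inner node, apply the rule to the stored representatives for the children. The resulting $m$ and $b$ are correct within $(1+\delta)^{t-1}$. The resulting $W$, including the product in (2), is correct within $(1+\delta)^{2t-2}$. Thinning costs one further factor $1+\delta$, which proves the claim.

Apply the claim at the root to an optimal labeling for $\tilde D$. Its representative has no empty cluster, and its cost $\sum_\nu W_\nu/m_\nu$ is larger by a factor of at most $(1+\delta)^{3\Delta}\le e^{\varepsilon/4}\le1+\varepsilon/2$. We output the cheapest stored labeling without empty clusters.

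(iii) *Running time.* Each list has at most $J^{3K}$ entries, so step (ii) takes time $\mathcal O(nKJ^{6K}\log J)$. This is at most $n(2\varepsilon^{-1}\log_2n)^{aK}$ for an absolute constant $a$. The inequality $\ln n\le4aK\,n^{1/(4aK)}$ gives $(\log_2n)^{aK}\le(8aK)^{aK}n^{1/4}$. The time is therefore at most $n^{5/4}Y$ with $Y=(K/\varepsilon)^{\mathcal O(K)}$. Distinguishing whether $Y\le n^{3/4}$ shows that $n^{5/4}Y\le n^2+Y^{8/3}$. $\square$

No deterministic algorithm can avoid the term $n^2$. Take $K+1$ groups of nearly equal size, with $d'_{ij}=0$ inside the groups and $d'_{ij}=1$ between them. If one dissimilarity between two groups is lowered to zero, then $\mathrm{OPT}=0$, and the only acceptable answer merges exactly these two groups. On the unmodified input, an algorithm must therefore read all dissimilarities between all pairs of groups except one pair. These are $\Omega(n^2)$ entries.

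## 5 Hardness Results

Fix a simple graph $\Gamma$ on the vertices $1,\dots,p$ and an integer $2\le k\le p$. We use $K=4k+1$ labels, named $0$ and $(i,\sigma)$ with $1\le i\le2k$ and $\sigma=\pm1$.

The reduction has three steps. We first express the existence of a $k$-clique by a quadratic function. We then realize its variables by small groups of objects, each with two favorable placements. Finally, we add $K$ large cores, whose denominators in (1) generate the quadratic term.

**A quadratic problem.** Let $U$ be the matrix with $K$ rows and the following $L=20k^3+4k^2$ columns $u_l$:

- *vertex columns:* $10k^2$ copies of $e_{i,+}-e_{i,-}$ for each $i\le 2k$;
- *edge columns:* $e_{i,\sigma}+e_{j,\rho}-2e_0$ for all $i\le k<j$ and all signs $\sigma,\rho$.

Each column receives a set $I_l$ of admissible integers. Below, $v$ and $v'$ range over $\{1,\dots,p\}$.

- For a vertex column, $I_l$ consists of the numbers $2v$ if $i\le k$, and of the numbers $2pv$ if $i>k$.
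- For an edge column with $\sigma=\rho=+1$, it consists of the numbers $v+pv'$, where $v=v'$ is required if $j=i+k$, and $vv'$ must be an edge of $\Gamma$ otherwise.
- For the remaining edge columns, $I_l=\mathbb Z$.

Let $\psi_l(t)=t^2$ for $t\in I_l$, and $\psi_l(t)=t^2+1$ for all other integers $t$. The second differences of $\psi_l$ are nonnegative. With $R=2p^2$ and $\Lambda=20k^2+2k$, define

$$\Phi(t)=\|Ut\|^2-\Lambda\sum_l\psi_l(t_l),\qquad t\in\{-R,\dots,R\}^L .$$

**Lemma 4.** *The maximum of $\Phi$ is $0$ if $\Gamma$ has a $k$-clique, and at most $-1$ otherwise.*

*Proof.* Write the coordinates of $y\in\mathbb R^K$ as $y_0$ and $y_{i,\sigma}=a_i+\sigma z_i$. The mixed terms cancel in the sum over the signs, and we obtain

$$\|U^\top y\|^2=2\Lambda\sum_iz_i^2+4\sum_{i\le k<j}(a_i+a_j-2y_0)^2,\qquad\|y\|^2=2\sum_iz_i^2+2\sum_ia_i^2+y_0^2 .$$

By the Cauchy–Schwarz inequality, $(a_i+a_j-2y_0)^2\le5(2a_i^2+2a_j^2+y_0^2)$. The second term of $\|U^\top y\|^2$ is thus at most $20k^2(2\sum_ia_i^2+y_0^2)$. Since $20k^2<\Lambda$, the largest eigenvalue of $UU^\top$ is $\Lambda$, and its eigenspace is given by $a=0$ and $y_0=0$.

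The matrix $U^\top$ maps this space onto the top eigenspace of $U^\top U$. Hence $\|Ut\|^2\le\Lambda\|t\|^2$. Equality holds exactly if there is a vector $z$ with $t_l=2z_i$ on the vertex columns and $t_l=\sigma z_i+\rho z_j$ on the edge columns.

It follows that $\Phi(t)$ is a nonpositive integer, and that it vanishes exactly if $t$ has this form and every $t_l$ is admissible. The vertex columns then force $z_i=v_i$ and $z_{k+i}=pv'_i$ for vertices $v_i,v'_i$, where $i\le k$. The number $v+pv'$ determines $v$ and $v'$. So the edge columns state that $v_i=v_i'$ for all $i$, and that $v_iv_j$ is an edge for all $i\ne j$. This is a $k$-clique. Conversely, a $k$-clique defines such a vector $t$, and its entries lie in $[-R,R]$. $\square$

**Switches.** We attach an auxiliary integer *site* $q_\nu$ to each label. Let $o_i=6i$ for $i\le k$ and $o_i=6i+18k$ for $i>k$, and set

$$q_{i,-}=o_i,\qquad q_{i,+}=o_i+3,\qquad q_0=15k+4 .$$

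Each column receives two integers $x,x'$ and three labels $\alpha,\alpha',\gamma$:

| column | $x$ | $x'$ | $\alpha$ | $\alpha'$ | $\gamma$ |
|---|---|---|---|---|---|
| $e_{i,+}-e_{i,-}$ | $o_i-1$ | $o_i+3$ | $(i,-)$ | $(i,+)$ | $(i,-)$ |
| $e_{i,\sigma}+e_{j,\rho}-2e_0$ | $q_{i,\sigma}$ | $q_{j,\rho}$ | $(i,\sigma)$ | $(j,\rho)$ | $0$ |

In both cases $u_l=e_\alpha+e_{\alpha'}-2e_\gamma$ and $\alpha\neq\alpha'$. All sites and all $x,x'$ lie in $[1,X]$, where $X=33k$.

The sites $q_\alpha$, $q_{\alpha'}$ and $q_\gamma$ are the unique nearest sites to $x$, $x'$ and $(x+x')/2$, respectively. For a vertex column the midpoint is $o_i+1$. For an edge column it lies in $[12k+6,18k+3]$, which is within $3k$ of $q_0$ and more than $6k$ away from all other sites. Consequently, the integer-valued function

$$\varphi_l(\nu,\nu')=(x-q_\nu)^2+(x'-q_{\nu'})^2$$

has the unique minimizer $(\alpha,\alpha')$, and its unique minimizer subject to $\nu=\nu'$ is $(\gamma,\gamma)$. The difference $g_l=\varphi_l(\gamma,\gamma)-\varphi_l(\alpha,\alpha')$ lies in $[1,2X^2]$.

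We use the following integers, all bounded by a fixed polynomial in $p$:

$$S=8RL,\quad\Pi=8\Lambda R,\quad B=2S^2+S(\Pi+1)+4,$$
$$M=16BX^3S,\quad\Omega=S^2MBX,\quad N=80\,\Omega^2 .$$

For each column $l$ and each integer $\kappa$ with $-R<\kappa\le R$ we create a *switch* of four objects, arranged in two pairs. There are $S$ switch objects in total. The *bonus* of a switch is

$$\pi_{l,\kappa}=4\Lambda\big(\psi_l(\kappa)-\psi_l(\kappa-1)\big).$$

It is nondecreasing in $\kappa$, and its absolute value is at most $\Pi$.

The two objects of the first pair have *similarity* $MBx$, and those of the second pair have similarity $MBx'$. Objects from different pairs of the switch have similarity $r=(2Bg_l+\pi_{l,\kappa})/8$. Note that $0\le r\le BX^2\le MB$. Objects from different switches have similarity zero.

**Definition 2.** A switch is *open* if its first pair has label $\alpha$ and its second pair has label $\alpha'$. It is *closed* if all four objects have label $\gamma$.

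For a labeling of the switch objects, let $s_\nu$ be the number of them with label $\nu$. Let $Q_\nu$ be the sum of the similarities over all ordered pairs of distinct switch objects with label $\nu$. Let $s^0$ be the vector $s$ obtained when the switches with $\kappa\le0$ are open and all others are closed. With $\lambda_\nu=1+2q_\nu/M\in[1,2]$, define the *score*

$$F=\|s-s^0\|^2+\sum_\nu\big(\lambda_\nu Q_\nu-Bq_\nu^2s_\nu\big). \tag{4}$$

**Lemma 5.** *One can compute in polynomial time a number $F^*$ such that $\max F\ge F^*$ if $\Gamma$ has a $k$-clique, and $\max F\le F^*-3$ otherwise.*

*Proof.* The sum over $\nu$ in (4) splits into one contribution per switch. Call the *excess* of a switch its contribution minus the contribution it makes when open. Let $F_0$ be the sum of all contributions in the open state, and put $F^*=F_0+4\Lambda\sum_l\psi_l(R)\ge F_0$.

(i) Suppose that both pairs of a switch are intact, with labels $\nu$ and $\nu'$. Its contribution is

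$$2MB(x+x')+2B(x^2+x'^2)-2B\varphi_l(\nu,\nu')+8r\lambda_\nu\mathbf 1[\nu=\nu'].$$

Here $8r\lambda_\nu=2Bg_l+\pi_{l,\kappa}+\xi$ with $0\le\xi\le16BX^3/M=1/S$. A closed switch therefore has excess $\pi_{l,\kappa}+\xi$. By the uniqueness of the two minimizers of $\varphi_l$, a switch with intact pairs that is neither open nor closed has excess at most $-2B+\Pi+1\le-B$.

(ii) Suppose that some pair of a switch is separated. The contribution is then at most $2MB(x+x')-2MB+20BX^2$. In the open state it is at least $2MB(x+x')-4BX^2$. Since $M\ge16X^2$, the excess is again at most $-B$.

(iii) Every excess is at most $\Pi+1$, and $\|s-s^0\|^2\le2S^2$. If some switch is neither open nor closed, it follows that

$$F\le F_0+2S^2+S(\Pi+1)-B\le F^*-4 .$$

(iv) Now let every switch be open or closed, and let $R+t_l$ switches of column $l$ be open. Opening a closed switch adds $2u_l$ to $s$, so $s-s^0=2Ut$. The bonuses are nondecreasing in $\kappa$. Hence the bonuses of the closed switches of column $l$ sum to at most $4\Lambda(\psi_l(R)-\psi_l(t_l))$, with equality if the closed switches are those with $\kappa>t_l$. The terms $\xi$ sum to at most $1$.

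Therefore $F\le F^*+4\Phi(t)+1$, and for every $t$ some labeling attains $F\ge F^*+4\Phi(t)$. Lemma 4 completes the proof. $\square$

**Cores.** For each label $\nu$ we add a *core* of $N_\nu=\lceil N/\lambda_\nu\rceil$ objects, so that $N/2\le N_\nu\le N$. Any two objects of this core have similarity

$$w_\nu=1+\theta_\nu/N,\qquad\text{where }\ \theta_\nu=Bq_\nu^2+2s^0_\nu .$$

They have similarity zero to all other objects. The number $\Omega$ exceeds every similarity, and it is an upper bound for each of $\theta_\nu$, $\sum_\nu Q_\nu$, $S^2+S$ and $S+K+1$.

For $i\ne j$, let $d_{ij}$ be $\Omega$ minus the similarity of $i$ and $j$. The pairs, switches and cores form a nested family in which smaller sets have no smaller similarity. So $D$ is an ultra-metric, and it equals its own matrix of effective dissimilarities.

Consider a cluster $C$ that contains $m_\mu$ objects of core $\mu$, and let $Q_C$ be the similarity sum of its switch objects. Its cost is

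$$\Omega(|C|-1)-\frac1{|C|}\Big(\sum_\mu w_\mu m_\mu(m_\mu-1)+Q_C\Big).$$

Summing over the clusters gives

$$H^{\rm PC}=\Omega(n-K)-\sum_\mu w_\mu N_\mu+E,\qquad E=\sum_C\frac{\sum_\mu w_\mu m_\mu(|C|-m_\mu+1)-Q_C}{|C|}. \tag{5}$$

Call a labeling *aligned* if, for every $\nu$, all objects of core $\nu$ have label $\nu$.

**Lemma 6.** *Every optimal labeling is aligned, up to a permutation of the labels.*

*Proof.* An aligned labeling has $E\le\sum_\nu w_\nu(s_\nu+1)$. An optimal labeling therefore satisfies

$$E\le S+K+\Omega^2/N\le\Omega. \tag{6}$$

In each of its clusters $C$, declare one core with maximal $m_\mu$ *dominant*. Let $C$ contain $s_C$ switch objects and $m_C$ core objects, of which $\beta_C$ lie outside the dominant core. Since $w_\mu\ge1$,

$$\frac1{|C|}\sum_\mu w_\mu m_\mu(|C|-m_\mu+1)\ \ge\ \frac{m_C}{m_C+s_C}\,(s_C+\beta_C+1)\ \ge\ \beta_C, \tag{7}$$

where the last step uses $m_C\ge\beta_C$. By (5) and (6), we get $\sum_C\beta_C\le E+\Omega\le2\Omega$.

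Every core has more than $2\Omega$ objects and must therefore be dominant in some cluster. As there are $K$ cores and $K$ clusters, it is dominant in exactly one. Thus every cluster has size at least $N/2-2\Omega\ge N/4$.

Suppose that $\sum_C\beta_C\ge1$. Then the first inequality in (7) yields

$$E\ \ge\ \Big(1-\frac{4\Omega}N\Big)(S+K+1)-\frac{4\Omega}N\ \ge\ S+K+1-\frac{8\Omega^2}N .$$

This contradicts (6), because $N=80\,\Omega^2$. Hence all $\beta_C$ vanish. $\square$

**Lemma 7.** *One can compute in polynomial time a number $C_0$ such that $|N\,H^{\rm PC}-(C_0-F)|\le1/4$ for every aligned labeling.*

*Proof.* For an aligned labeling, (5) becomes

$$NE=\sum_\nu(N+\theta_\nu)(s_\nu+1)-\sum_\nu\frac N{N_\nu+s_\nu}\big(w_\nu s_\nu(s_\nu+1)+Q_\nu\big).$$

From $N/\lambda_\nu\le N_\nu+s_\nu\le N/\lambda_\nu+S+1$ we obtain

$$0\le\lambda_\nu-\frac N{N_\nu+s_\nu}\le\frac{\lambda_\nu^2(S+1)}N\le\frac{4\Omega}N .$$

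We simplify the second sum in three successive steps.

1. Replacing $w_\nu$ by $1$ changes it by at most $2\Omega^2/N$.
2. Replacing $N/(N_\nu+s_\nu)$ by $\lambda_\nu$ changes it by at most $8\Omega^2/N$.
3. Dropping the factor $\lambda_\nu$ in front of $s_\nu(s_\nu+1)$ changes it by at most $2X(S^2+S)/M\le1/8$.

The total change is at most $1/4$. Since $\sum_\nu s_\nu=S$, up to this error $NE$ equals

$$N(S+K)+\sum_\nu\theta_\nu-S-\sum_\nu\big(s_\nu^2-\theta_\nu s_\nu+\lambda_\nu Q_\nu\big).$$

By the choice of $\theta_\nu$, the last sum is $F-\|s^0\|^2$. All other terms, here and in the first equation of (5), are explicit and do not depend on the labeling. $\square$

**The lower bound.** The three steps combine as follows.

**Theorem 3.** *Given a graph $\Gamma$ and an integer $k$, one can construct in polynomial time $n$ integer points in the interval $[0,n^3]$ and a rational number $H_0$ with the following property. For $K=4k+1$, and with the ordinary distances on the line as input dissimilarities,*

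- *$\mathrm{OPT}\le H_0$ if $\Gamma$ has a $k$-clique;*
- *$\mathrm{OPT}>(1+n^{-3})H_0$ otherwise.*

*Proof.* The instance above has $n=S+\sum_\nu N_\nu$ objects. This number is at least $N$ and is bounded by a fixed polynomial in $p$. Put $H_0=(C_0-F^*+1/4)/N$.

By lemmas 5, 6 and 7, we have $\mathrm{OPT}\le H_0$ if there is a $k$-clique, and $\mathrm{OPT}\ge H_0+5/(2N)$ if there is none. In the second case $H_0\le\mathrm{OPT}\le\Omega n\le n^2$. Hence $n^{-3}H_0\le1/N$, and the stated gap follows.

Now multiply $D$ and $H_0$ by $N$. As $8$ divides $N$, the distances between distinct objects become positive integers of size at most $N\Omega\le n^2$. List the objects so that every pair, switch and core is contiguous. Place them on the line in this order, with the gap between two neighbors equal to their distance in $D$.

On a line, the effective dissimilarity of two points is the largest gap between them. For objects $i$ and $j$, this gap is at least $d_{ij}$ by the ultra-metric inequality. It is also at most $d_{ij}$. Indeed, among the pairs, switches, cores and the full object set, the smallest set containing $i$ and $j$ is contiguous and has diameter $d_{ij}$. The points therefore have exactly the effective dissimilarities $D$. $\square$

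**Corollary 1.** *Path-based clustering is W[1]-hard in $K$. Moreover, the following hold for every computable function $f$, even for inputs on a line.*

1. *A $(1+\varepsilon)$-approximation scheme with running time $f(K)\,(n/\varepsilon)^{\mathcal O(1)}$ implies $\mathrm{FPT}=\mathrm W[1]$.*
2. *An exact algorithm with running time $f(K)\,n^{o(K)}$, or a scheme with running time $f(K)\,(n/\varepsilon)^{o(K)}$, decides $k$-Clique on $p$ vertices in time $g(k)\,p^{o(k)}$ for some computable $g$.*

*Proof.* Run the algorithm on the instance of theorem 3, with $\varepsilon=n^{-3}$ in the case of a scheme. The returned cost is at most $(1+n^{-3})H_0$ if and only if $\Gamma$ has a $k$-clique. We have $K=4k+1$ and $n/\varepsilon=p^{\mathcal O(1)}$ with an absolute exponent. All claims follow, since Clique is W[1]-complete [6]. $\square$

Lower bounds like the second one have traditionally been stated under the Exponential Time Hypothesis, whose refutation was announced in 2026; see the discussion in [2]. Like the authors of [2], we state the implication for Clique itself, which does not rely on that hypothesis.

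## 6 Conclusion

For fixed $K$, the approximation scheme of Fischer, Roth and Buhmann can be replaced by an exact polynomial time algorithm. It can also be replaced by a scheme that is quadratic in $n$ and polynomial in $1/\varepsilon$. Taking the better of the two, precision $\varepsilon$ costs

$$\mathcal O(n^2)+\min(n,\,K/\varepsilon)^{\mathcal O(K)}$$

operations. The first term is necessary for deterministic algorithms. The exponent of the second term cannot be made sublinear in $K$ unless the same is possible for Clique, even when the data lie on a line and their hierarchy has only three levels. We have not determined the best constants in the exponents, nor whether the factor $K^{\mathcal O(K)}$ in theorem 2 is needed.

## References

[1] D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75:245–248, 2009.

[2] T. Bai, F. Fomin, and X. Xu. Exact Euclidean $k$-means: Faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

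[3] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean $k$-means. arXiv:2603.28268, 2026.

[4] A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T.J. Logarajah, G. Loho, M. More, and M. Stargalla. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865, 2026.

[5] P. Dewasurendra and S. Jayawardhana. Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150, 2026.

[6] R.G. Downey and M.R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[7] A. Draganov, P. Weber, R. Jørgensen, A. Beer, C. Plant, and I. Assent. Ultrametric cluster hierarchies: I want 'em all! In *NeurIPS*, 2025. arXiv:2502.14018.

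[8] D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for $k$-means clustering based on weak coresets. In *23rd ACM Symp. on Computational Geometry*, pages 11–18, 2007.

[9] B. Fischer and J.M. Buhmann. Path-based clustering for grouping of smooth curves and texture segmentation. *IEEE T-PAMI*, 25(4):513–518, 2003.

[10] B. Fischer, V. Roth, and J.M. Buhmann. Clustering with the connectivity kernel. In *NIPS*, volume 16, pages 89–96, 2003.

[11] O.H. Ibarra and C.E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[12] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *10th ACM Symp. on Computational Geometry*, pages 332–339, 1994.

[13] M. Karpinski, A. Lingas, and D. Sledneu. Optimal cuts and partitions in tree metrics in polynomial time. arXiv:1212.3471, 2012.

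[14] Q. Liu and R. Zhang. Global optimal path-based clustering algorithm. arXiv:1909.07774, 2019.

[15] M. Mendel and A. Naor. Maximum gradient embeddings and monotone clustering. arXiv:cs/0606109, 2006.

[16] R. Ostrovsky and Y. Rabani. Polynomial time approximation schemes for geometric min-sum median clustering. *Journal of the ACM*, 49(2):139–156, 2002.

[17] D.D. Sleator and R.E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.
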